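\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\R}{\mathbb{R}}

\title{Breakdown without contamination: the minimum density power divergence estimator in log-linear scale regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The breakdown theory of the minimum density power divergence estimator (MDPDE) for independent non-homogeneous data concerns the global minimizer of an empirical objective function, and takes for granted that this minimizer behaves well when there are no outliers. We show that it need not. In exponential regression with a quadratic predictor, a bounded covariate and data drawn exactly from the model, the MDPDE with tuning parameter $\alpha=1$ escapes to infinity with limiting probability $0.513$. For log-linear scale regression with bounded covariates in general position, we derive the exact limiting probability of this collapse at $\alpha=1$, and its exact asymptotics, of order $n^{1-1/\alpha}$, for $\alpha<1$. With $d$ Gaussian covariates, $d=o(n)$ suffices for consistency when $\alpha<1$, whereas at $\alpha=1$ the limiting probability of collapse jumps at $d\sim2\log n,\,4\log n,\ldots$. For possibly contaminated responses with lower tail of order $t^s$, the estimator tracks its functional if and only if the expected number of vertices of the convex hull of the covariates is $o(n^{s/\alpha})$. A mild constraint on the fitted scales removes the problem.
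\end{abstract}

\section{Introduction}
The minimum density power divergence estimator (MDPDE) of \citet{BHHJ} is a standard robust alternative to maximum likelihood. Its tuning parameter $\alpha$ is usually taken in $(0,1]$, and the endpoint $\alpha=1$, the minimum $L^2$ distance estimator, is regarded as the safest choice. For independent and identically distributed (IID) data, conditions for the consistency of the minimizer are given by \citet{JS}. For independent non-homogeneous (INH) data, \citet{GB} proved that the estimating equation has a consistent sequence of roots.

Breakdown analysis, however, is about the global minimizer. Extending the IID results of \citet{Roy}, \citet{Jana} bounded from below the asymptotic breakdown point of the minimum density power divergence functional (MDPDF) for INH data. In exponential regression with log link they obtained the value $1/2$ against explosion, for every $\alpha\in(0,1]$ and any number of covariates. They transferred such bounds from the functional to the estimator through a consistency argument, and expected the transfer to hold under weaker assumptions. Breakdown bounds for related functionals have since been given by \citet{GJ} and \citet{Roy26}.

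We ask a question that precedes these. \emph{With what probability does the MDPDE break down when the contamination proportion is zero, and which feature of the design decides it?} We answer it for log-linear scale models, which include exponential regression. The deciding feature is the facial structure of the convex hull of the covariates. The fit can concentrate on a few very small responses that lie on a common face, and give up all the other observations. Our main task is to prove that nothing else can go wrong, uniformly over the unbounded parameter space. This is what yields exact probabilities, and a necessary and sufficient condition for the estimator to track its functional.

The closest earlier work is that of \citet{Jones} and \citet{KMB}. They found spurious global minima, caused by observations near zero, for the \emph{logarithmic} density power divergence and its neighbours in IID scale models; the latter paper also exhibits them for pure data. There the ordinary density power divergence (DPD) is the member of the family that avoids the difficulty. A spike at an extreme observation is also the mechanism of classical inconsistency examples such as that of \citet{Fer}. \citet{Martin} shows that the effect on the MDPDF of contamination at zero depends on the scale in which the response is recorded. We know of no earlier result relating the consistency of the MDPDE to the hull of the design, or evaluating its probability of failure. The estimation problem itself is not hard: the $\rho$-estimators of \citet{BC} satisfy risk bounds in exponential regression that do not depend on the design.

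\medskip
\noindent\textbf{Organization of the paper}: Section \ref{prelim} sets up the model and the geometric notions. Section \ref{main} states the results, and Section \ref{appl} applies them to particular regression models. Section \ref{concl} concludes. The proofs are in Appendix \ref{proofs}.

\section{Preliminary concepts}\label{prelim}
\subsection{The MDPDE in log-linear scale regression}
Let $Y_1,\ldots,Y_n$ be independent positive responses with covariates $x_i=(1,z_i')'\in\R^p$, $p\ge2$. For a known density $f$ on $(0,\infty)$, the model density of $Y_i$ is
\[
f_{i,\theta}(y)=\sigma_i^{-1}f(y/\sigma_i),\qquad \sigma_i=\sigma_i(\theta)=e^{x_i'\theta},\qquad\theta\in\R^p .
\]
Exponential regression is the case $f(t)=e^{-t}$. Fix $\alpha>0$ and put
\[
\phi=f^\alpha,\qquad \kappa=\frac{\alpha}{1+\alpha}\int f^{1+\alpha},\qquad w_i=w_i(\theta)=\sigma_i^{-\alpha},\qquad S=S(\theta)=\frac1n\sum_{i=1}^nw_i .
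\]
Up to an additive constant and the factor $\alpha/(1+\alpha)$, the objective function of \citet{GB} is
\[
H_n(\theta)=\frac1n\sum_{i=1}^n h_i(\theta),\qquad h_i(\theta)=w_i\{\kappa-\phi(Y_i/\sigma_i)\}.
\]
By the MDPDE we mean any measurable $\hth$ with $H_n(\hth)\le\inf H_n+1/n$. This includes every exact minimizer.

Let $h_i^*$ and $H_n^*$ be the expectations of $h_i$ and $H_n$ given the design. The MDPDF minimizes $H_n^*$, so the distance of the estimator from its functional is measured by
\[
\Delta_n=H_n^*(\hth)-\inf_\theta H_n^*(\theta).
\]
When the model is correct, $\Delta_n$ is $\alpha/(1+\alpha)$ times the average DPD between the true and the fitted densities.

\subsection{Depth, vertices and collapse}
The halfspace depth of a point $x$ in the design is
\[
D(x)=\min_{v\in\R^p}\#\{j:v'x_j\ge v'x\}.
\]
We call $x_i$ a \emph{vertex} if $D(x_i)=1$, that is, if it lies outside the convex hull of the other $n-1$ points. The number of vertices is denoted by $V_n$.

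For a true parameter $\theta_0$ and $\eta\in(0,1)$, let $\mathcal B_n(\eta)=\{\|\hth-\theta_0\|>\eta\}$. The \emph{collapse} event $\mathcal C_n(\eta)\subset\mathcal B_n(\eta)$ is the event that
\[
\|\hth-\theta_0\|>1/\eta,\qquad \min_i\sigma_i(\hth)<\eta,\qquad \#\{i:\sigma_i(\hth)>1/\eta\}\ge(1-\eta)n .
\]
Thus in a collapse some fitted scale implodes while almost all the others explode.

\section{Collapse of the MDPDE under the INH setup}\label{main}
We use the following assumptions. The design, $p$ and $\theta_0$ may depend on $n$ unless stated otherwise.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The density $f$ is bounded, $\phi$ is continuously differentiable, $t\phi'(t)$ is bounded, and $\phi(t)\to0$ as $t\to\infty$.
\item\label{A2} There are constants $s,C_0>0$ and a vector $\theta_0$ such that $P\{Y_i\le t\sigma_i(\theta_0)\}\le C_0t^s$ for all $i$ and $t>0$, and $n^{-1}\sum_i w_i(\theta_0)^2\le C_0$.
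\item\label{A3} Given the design, $Y_i$ has density $f_{i,\theta_0}$. The limit $f_0=f(0+)$ exists and is positive.
\end{enumerate}
Assumption \ref{A1} makes the estimating function bounded in the response, which is the usual condition for a bounded influence function. Assumption \ref{A2} only controls the lower tails, so it allows contamination and misspecification. Assumption \ref{A3} describes clean data and gives the tail bound in \ref{A2} with $s=1$.

Since $\sup\phi\ge\int f^{1+\alpha}>\kappa$, the constant
\[
c=\max_{t>0}\,t^\alpha\{\phi(t)-\kappa\}
\]
is positive and finite. We have $h_i\ge-cY_i^{-\alpha}$, with equality for a suitable $\sigma_i$. In particular, $H_n$ is bounded below for every sample.

The first theorem applies to arbitrary fixed designs. All convergence of random variables in this section is in probability.

\begin{theorem}\label{T1}
Assume \ref{A1} and \ref{A2}.
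\begin{enumerate}[label=(\alph*)]
\item If $\alpha<s$ and $p=o(n)$, then $\Delta_n\to0$.
\item If $p\le n^{1/5}$ and $\sum_{i:D(x_i)\le Kp}P(Y_i^\alpha<Kp/n)\to0$ for every $K>0$, then $\Delta_n\to0$.
\item If $\sum_{i:D(x_i)=1}P(Y_i^\alpha<u/n)\to\infty$ for every $u>0$, then $\Delta_n\to\infty$ and $\min_i\sigma_i(\hth)\to0$.
\end{enumerate}
\end{theorem}

For sampled covariates this leads to an exact criterion, with no regularity condition on their law beyond boundedness.

\begin{corollary}\label{C1}
Assume \ref{A1}. Let $(x_i,Y_i)$ be IID from a fixed law, with $x_i$ bounded and $C^{-1}t^s\le P(Y_i\le t\mid x_i)\le Ct^s$ for $0<t\le1$. Then
\[
\Delta_n\to0\quad\text{if and only if}\quad EV_n=o(n^{s/\alpha}).
\]
\end{corollary}

The same argument suggests a remedy: prevent any one observation from carrying too large a share of the total weight. This constraint does not involve the responses or their unit of measurement.

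\begin{corollary}\label{C2}
Assume \ref{A1}, \ref{A2} and $p\le n^{1/5}$. Let $\Theta_n=\{\theta:\max_iw_i\le m_n^{-1}\sum_jw_j\}$, where $m_n\le n$ and $m_n/p\to\infty$. If $\widetilde\theta$ minimizes $H_n$ over $\Theta_n$ to within $1/n$, then $H_n^*(\widetilde\theta)-\inf_{\Theta_n}H_n^*\to0$, for every $\alpha>0$ and every design.
\end{corollary}

These three results are proved in Appendix \ref{pf1}. We now turn to clean data. Put
\[
\rho_\alpha=f_0(\alpha c/\kappa)^{1/\alpha},
\]
and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

\begin{theorem}\label{T2}
Assume \ref{A1} and \ref{A3}, with $p$ and $\theta_0$ fixed. Let the $z_i$ be IID from a compactly supported law $\mu$ that gives zero mass to every hyperplane. Let $Q$ be the convex hull of the support of $\mu$, and put $\lambda(z)=\exp\{-(1,z')\theta_0\}$. For every $\eta\in(0,1)$, the following statements hold both for $P_n=P\{\mathcal B_n(\eta)\}$ and for $P_n=P\{\mathcal C_n(\eta)\}$.
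\begin{enumerate}[label=(\alph*)]
\item If $0<\alpha<1$, then
\[
n^{1/\alpha-1}P_n\longrightarrow\rho_\alpha\,\frac{\int_{\partial Q}\lambda\,d\mu}{\left(\int\lambda^\alpha d\mu\right)^{1/\alpha}} .
\]
\item If $\alpha=1$, then $P_n\to P(W>1)$, where
\[
W=\rho_1\sup_I\sum_{j\in I}\Gamma_j^{-1}.
\]
Here $\widetilde z_1,\widetilde z_2,\ldots$ are IID from $\widetilde\mu=\lambda\mu/\int\lambda\,d\mu$, independently of the $\Gamma_j$, and $I$ ranges over the index sets for which $\{\widetilde z_j:j\in I\}$ lies on a supporting hyperplane of $Q$.
\end{enumerate}
In particular, the MDPDE with $\alpha=1$ is consistent if and only if $\mu(\partial Q)=0$.
\end{theorem}

The last assertion follows from (b): singletons give $P(W>1)\ge1-\exp\{-\rho_1\widetilde\mu(\partial Q)\}$, while $W=0$ if $\mu(\partial Q)=0$. Since $\mathcal B_n$ and $\mathcal C_n$ have the same asymptotic probability, the estimator is either close to $\theta_0$ or collapses. The theorem is proved in Appendix \ref{pf2}.

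Covariates with a density put no mass on $\partial Q$. This protects the estimator only while the dimension is below a logarithmic threshold. Define
\[
\pi_k=P\Big(\rho_1\sum_{j=1}^k\Gamma_j^{-1}>1\Big),
\]
so that $0=\pi_0<\pi_1=1-e^{-\rho_1}<\pi_2<\cdots$ and $\pi_k\to1$.

\begin{theorem}\label{T3}
Assume \ref{A1} and \ref{A3}, with $\|\theta_0\|$ bounded. Let the $z_i$ be IID $\mathcal N(0,I_d)$, where $d=p-1$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha<1$ and $d=o(n)$, then $\|\hth-\theta_0\|\to0$.
\item If $\alpha=1$ and $d/\log n\to\gamma\in[0,\infty)\setminus\{2,4,6,\ldots\}$, then $P\{\mathcal B_n(\eta)\}$ and $P\{\mathcal C_n(\eta)\}$ both tend to $\pi_{\lfloor\gamma/2\rfloor}$, for every $\eta\in(0,1)$.
\item If $\alpha=1$ and $d/\log n\to\infty$, then $\Delta_n\to\infty$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix \ref{pf3}.

\section{Applications to regression setups}\label{appl}
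\subsection{Exponential regression with a polynomial predictor}
Let $f(t)=e^{-t}$ and $z_i=(t_i,\ldots,t_i^q)'$, where the $t_i$ are IID with a density whose support is a compact interval. A supporting hyperplane of $Q$ corresponds to a nonconstant polynomial of degree at most $q$ whose minimum on the interval is zero. Its interior zeros have even multiplicity. Hence $m$ distinct interior points lie on such a hyperplane exactly when $2m\le q$. This is the neighborliness of the moment curve \citep{Gale}.

By Theorem \ref{T2}(b), the minimum $L^2$ distance estimator collapses with limiting probability $\pi_{\lfloor q/2\rfloor}$, whatever $\theta_0$ and the density of the covariate. Here $\rho=\rho_1=\max_t t(4e^{-t}-1)\approx0.7195$. Integrating the density $e^{-y}$ of $(\Gamma_1,\Gamma_2)$ on $0<x<y$ gives
\[
\pi_1=1-e^{-\rho}\approx0.513,\qquad
\pi_2=1-(1+\rho)e^{-2\rho}+\rho^2e^{-\rho}\int_\rho^\infty\frac{e^{-u}}{u}\,du\approx0.683 .
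\]
So the estimator is consistent for a linear predictor. It fails on about $51\%$ of large clean samples for a quadratic or cubic predictor, and on about $68\%$ for a quartic or quintic one.

For $\alpha<1$ and $q\ge2$, Jensen's inequality shows that the limit in Theorem \ref{T2}(a) is at least $\rho_\alpha$, with equality when the true mean is constant. In that case the collapse probability is asymptotically about $0.83\,n^{-1}$ at $\alpha=1/2$ and $0.77\,n^{-1/3}$ at $\alpha=3/4$. For every $\theta_0$ and every $\alpha\in(1/2,1]$ it follows that
\[
nE\min\{1,\|\hth-\theta_0\|^2\}\to\infty .
\]
Thus even the truncated quadratic risk misses the parametric rate.

\subsection{Response surfaces and log-linear variance models}
Consider a full quadratic predictor in $m$ covariates that have a density whose support is a convex body. Any $m$ points are zeros of the square of a nonconstant affine function. A nonnegative quadratic with $m+1$ affinely independent interior zeros has zero gradient at each of them, so it vanishes identically. The limiting collapse probability at $\alpha=1$ is therefore $\pi_m$.

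For the variance model $Y_i\sim\mathcal N(0,e^{2x_i'\theta})$, passing to $|Y_i|$ only multiplies $H_n$ by a constant. The results then apply with the half-normal $f$, for which $\rho_1\approx0.680$ and $\pi_1\approx0.493$.

\subsection{Exponential regression with early failures}
Let $0<\alpha\le1$, let the covariates be bounded, and let $Y_i$ have law $(1-\epsilon)\,\mathrm{Exp}(\sigma_i(\theta_0))+\epsilon F$. The functional is stable for every $F$. Indeed, contamination changes $H_n^*$ by at most $\epsilon S\sup\phi$, and the clean $H_n^*$ is at least $\kappa S/2-C$ by \eqref{basic} below. For small $\epsilon$, every $\theta$ with $H_n^*(\theta)\le H_n^*(\theta_0)$ therefore has bounded $S$. Its average DPD from the uncontaminated model is then $O(\epsilon)$, uniformly in $n$ and $F$.

Now let $F$ be a fixed Weibull law with shape $s<\alpha$, a common model for early failures, and let $\epsilon>0$ be arbitrarily small. For a polynomial predictor with $q\ge2$ we have $V_n=n$, so $\Delta_n\to\infty$ by Theorem \ref{T1}(c). For covariates uniform on a ball in $\R^d$, $EV_n$ has order $n^{(d-1)/(d+1)}$, while on a polytope it has order $(\log n)^{d-1}$ \citep{Efron,BL}. By Corollary \ref{C1}, the estimator always tracks its functional on a polytope. On a ball it does so exactly when $s/\alpha>(d-1)/(d+1)$.

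\begin{remark}
For $\alpha/(1+\alpha)<s<\alpha$, the density of $F$ is in $L^{1+\alpha}$, the contaminating class $\{F\}$ is compact, and the estimating function is bounded. Conditions of this kind are used in Theorem 3.2 of \citet{Jana}. Our results do not contradict the literal statement of that theorem, in which the contamination degenerates at fixed $n$. They show that the consistency used in its proof, which \citet{GB} establish for a sequence of roots, can fail for the global minimizer.
\end{remark}

\section{Conclusion}\label{concl}
In log-linear scale regression, a bounded influence function and a stable functional do not make the MDPDE reliable, even at the model. Its behavior is decided by the smallest responses on the faces of the convex hull of the design, and in this respect $\alpha=1$ is the least safe value in $(0,1]$.

These results concern the global minimizer, which is the object of breakdown theory. A local search from a good starting value may never meet the collapsed solution, but breakdown bounds proved for the global minimizer do not automatically apply to its output. Corollary \ref{C2} keeps the definition by global minimization and restores consistency. We have not determined the exact collapse probability for covariate laws that charge hyperplanes, or at the critical values $\gamma=2,4,\ldots$ in Theorem \ref{T3}.

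\appendix
\section*{Appendix}
\section{Proof of the results}\label{proofs}
Write $b=\sup\phi$, $w_{0i}=w_i(\theta_0)$, $r_i=w_i/w_{0i}$ and $\xi_i=Y_i/\sigma_i(\theta_0)$, so that $Y_i/\sigma_i=r_i^{1/\alpha}\xi_i$. The letter $C$ denotes constants that may change from line to line. They never depend on $n$ or on the small parameter $\delta$.

Under \ref{A1} and \ref{A2} there is a constant $c_1$ such that
\begin{equation}\label{basic}
h_i\ge-bw_i,\qquad h_i\ge\tfrac\kappa2w_i-c_1Y_i^{-\alpha},\qquad h_i^*\ge\tfrac\kappa2w_i-c_1w_{0i}.
\end{equation}
The second inequality holds because $t^\alpha\{\phi(t)-\kappa/2\}$ is bounded above. For the third, \ref{A1} and \ref{A2} give an $r_0$ with $E\phi(r^{1/\alpha}\xi_i)\le\kappa/2$ for all $r\ge r_0$. If instead $r_i<r_0$, then $h_i^*\ge\kappa w_i-br_0w_{0i}$.

For an index set $I$, let $\bar x_I$ be the mean of $\{x_i:i\in I\}$, and put
\[
U(I)=\frac cn\sum_{i\in I}Y_i^{-\alpha}.
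\]
Call $I$ \emph{isolable} if the $x_i$, $i\in I$, are linearly independent and some $v$ has $v'x_i=0$ on $I$ and $v'x_i>0$ off $I$. Because of the intercept, the empty set and each single vertex are isolable. We have
\begin{equation}\label{isol}
\inf H_n\le-U(I)\qquad\text{for every isolable }I.
\end{equation}
To see this, choose $\theta$ with $h_i(\theta)=-cY_i^{-\alpha}$ on $I$, and let $t\to\infty$ in $\theta+tv$; all other terms tend to zero. Sending the intercept to infinity shows that $\inf H_n\le0$ and $\inf H_n^*\le0$.

\subsection{A uniform deviation bound}
For $K>0$ define the set of exceptional observations
\[
J_K(\theta)=\Big\{i:\ w_i>\frac{n(1+S)}{Kp},\quad Y_i^\alpha<\frac{Kp}{n}\Big\}.
\]
Fewer than $Kp$ indices can have $w_j>nS/(Kp)$. If $\emptyset\ne I\subset J_K(\theta)$, then every $j$ with $x_j'\theta\le\bar x_I'\theta$ is such an index. Hence
\begin{equation}\label{depth}
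D(\bar x_I)<Kp\qquad\text{for every nonempty }I\subset J_K(\theta).
\end{equation}

\begin{lemma}\label{L1}
Assume \ref{A1}, \ref{A2} and $p\le n^{1/5}$. For all $\delta,a>0$ there are $K$ and $n_0$, depending only on $\delta,a,\alpha,f,s,C_0$, such that for $n\ge n_0$, with probability at least $1-n^{-a}$,
\begin{equation}\label{dev}
\Big|\frac1n\sum_{i\notin J_K(\theta)}\{h_i(\theta)-h_i^*(\theta)\}\Big|\le\delta\{1+S(\theta)\}\qquad\text{for all }\theta\in\R^p .
\end{equation}
If $\alpha<s$ and only $p=o(n)$ is assumed, then \eqref{dev} holds with the sum over all $i$, with probability tending to one.
\end{lemma}

\begin{proof}
It suffices to obtain the bound $C\delta(1+S)$ for $\delta<1$. Choose $L\ge1$ with $\phi\le\delta$ on $(L,\infty)$, and put $Z_i=(L/\xi_i)^\alpha$. Then
\begin{equation}\label{marks}
\phi(Y_i/\sigma_i)\le\delta+b\,\mathbf 1\{Z_i\ge r_i\},\qquad P(Z_i\ge u)\le\zeta(u):=C_0L^su^{-s/\alpha}.
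\end{equation}
Choose $M$ with $\zeta(M)\le\delta/e$. The sets $\{i:r_i>u\}$ and $\{i:w_i>t\}$ are cut out of the design by halfspaces. By Sauer's lemma there are at most $N=(en/p)^p$ such \emph{halfspace sets}, and $\log N=o(n)$.

\smallskip\noindent\textbf{Step 1: the indices with $r_i\le M$.}
The function $\ell_i(r)=r\phi(r^{1/\alpha}\xi_i)$, with $\ell_i(0)=0$, has derivative $\phi(t)+t\phi'(t)/\alpha$ at $t=r^{1/\alpha}\xi_i$. It is therefore Lipschitz with a nonrandom constant. Also
\[
h_i-h_i^*=-w_{0i}\{\ell_i(r_i)-E\ell_i(r_i)\}.
\]
Let $m=\lceil M/\delta\rceil$. Round each $r_i\le M$ up to a multiple of $M/m$, and replace each $r_i>M$ by $0$. The rounding changes $n^{-1}\sum_{r_i\le M}(h_i-h_i^*)$ by at most $C\delta$.

The rounded vector is determined by $m$ halfspace sets, so it takes at most $N^m$ values. By Hoeffding's inequality,
\[
\sup_\theta\Big|\frac1n\sum_{r_i\le M}(h_i-h_i^*)\Big|\le C\delta
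\]
except with probability $2N^m\exp\{-2n\delta^2/(C_0b^2M^2)\}$, which is exponentially small. Since $w_{0i}\le\sqrt{C_0n}$, none of these indices belongs to $J_K(\theta)$ when $p\le n^{1/5}$ and $n$ is large.

\smallskip\noindent\textbf{Step 2: reduction for the indices with $r_i>M$.}
For these indices, \eqref{marks} gives $E\phi(Y_i/\sigma_i)\le(1+b)\delta$. By \eqref{marks} again, it remains to prove that for all $\theta$
\begin{equation}\label{goal}
\sum_{i\in R(\theta)}w_i\le C\delta n(1+S),\qquad R(\theta)=\{i\notin J_K(\theta):M<r_i\le Z_i\}.
\end{equation}
Even without excluding $J_K(\theta)$, this sum is at most $\sum_iw_{0i}Z_i\mathbf 1\{Z_i>M\}$. If $\alpha<s$, the expectation of the latter, divided by $n$, tends to zero as $M\to\infty$, uniformly in $n$. Since $M$ may be taken arbitrarily large, Markov's inequality proves the last assertion of the lemma. From now on $p\le n^{1/5}$.

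\smallskip\noindent\textbf{Step 3: counting large $Z_i$ in halfspaces.}
Consider independent events indexed by a fixed set $B$, each of probability at most $\zeta\le\delta/e$. Let $X$ be the number that occur. With $e^\tau=\delta/\zeta$, so that $\tau\ge1$,
\[
P(X\ge\delta|B|+r)\le e^{-\tau r-\tau\delta|B|}(1+\zeta e^\tau)^{|B|}\le(\zeta/\delta)^r .
\]
Put $u_n=n^{1/4}/\sqrt{C_0}$, so that $\zeta(u_n)/\delta\le n^{-s/(5\alpha)}$ for large $n$. There are at most $N^2\le n^{4p}$ intersections $B$ of two halfspace sets. Hence there is a constant $C_1$, depending only on $a$ and $s/\alpha$, such that with probability at least $1-n^{-a-1}$ every such $B$ satisfies
\begin{equation}\label{count}
\begin{aligned}
\#\{i\in B:Z_i\ge M\}&\le\delta|B|+C_1p\log n,\\
\#\{i\in B:Z_i\ge u_n\}&\le\delta|B|+C_1p .
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{Step 4: integration over levels.}
Let $i\in R(\theta)$. The inequality $r_i\le Z_i$ means that $w_i\le L^\alpha Y_i^{-\alpha}$. Whichever of the two conditions defining $J_K(\theta)$ fails, we get
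\[
w_i\le T:=L^\alpha n(1+S)/(Kp).
\]
The indices $i\in R(\theta)$ with $w_i>t$ lie in $B_t=\{i:r_i>M,\ w_i>t\}$ and have $Z_i\ge M$. If $t\ge n^{3/4}$, they also have $Z_i\ge r_i\ge u_n$. Since $\int_0^\infty|B_t|\,dt\le nS$, \eqref{count} yields
\[
\sum_{i\in R(\theta)}w_i=\int_0^T\#\{i\in R(\theta):w_i>t\}\,dt\le\delta nS+C_1pn^{3/4}\log n+C_1pT .
\]
The middle term is $o(n)$. With $K=C_1L^\alpha/\delta$, the last term equals $\delta n(1+S)$. This proves \eqref{goal}.
\end{proof}

\subsection{Proofs of Theorem \ref{T1} and its corollaries}\label{pf1}
\begin{proof}[Proof of Theorem \ref{T1}]
In case (b), \eqref{depth} and a union bound show that, with probability tending to one, $J_K(\theta)$ is empty for all $\theta$. So in both (a) and (b), Lemma \ref{L1} gives $|H_n-H_n^*|\le\delta(1+S)$ on $\R^p$ with probability tending to one. By \eqref{basic}, $H_n^*\ge\kappa S/2-C$. Both infima are at most zero, so for $\delta\le\kappa/4$ the $1/n$-minimizers of $H_n$ and of $H_n^*$ all have $S\le C$. Comparing the two objectives at these points gives $\Delta_n\le C\delta+2/n$.

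For (c), suppose that some vertex has $Y_i^\alpha<u/n$. Then $H_n(\hth)\le1-c/u$ by \eqref{isol}, and \eqref{basic} gives
\begin{equation}\label{blow}
S(\hth)\ge(c/u-1)/b,\qquad \Delta_n\ge\kappa S(\hth)/2-C,\qquad\min_i\sigma_i(\hth)\le S(\hth)^{-1/\alpha}.
\end{equation}
By independence, such a vertex exists with probability tending to one. Now let $u\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Assumption \ref{A2} holds given the design, with $\theta_0=0$ and nonrandom constants. Put $\nu=s/\alpha$ and $a_m=P(x_{m+1}\notin\mathrm{conv}\{x_1,\ldots,x_m\})$. Then $a_m$ is nonincreasing and $EV_n=na_{n-1}$.

Suppose that $EV_n=o(n^\nu)$. We use a subsampling argument in the spirit of \citet{CS}. If $D(x_1)\le m$, some closed halfspace containing $x_1$ misses one of $m$ prescribed disjoint blocks of $\lfloor(n-1)/m\rfloor$ other points. Thus, for fixed $m$,
\[
P\{D(x_1)\le m\}\le m\,a_{\lfloor(n-1)/m\rfloor}=o(n^{\nu-1}).
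\]
The sum in Theorem \ref{T1}(b) therefore has expectation tending to zero, and the proof of that part applies.

Conversely, suppose that $EV_n\ne o(n^\nu)$. By monotonicity, $e_j=3^{j(1-\nu)}a_{3^j}$ is at least some $\eta>0$ for infinitely many $j$. Start from such an index $j_0$, and step down from $j$ to $j-1$ as long as $e_{j-1}>3e_j$. Every index reached satisfies $\eta3^{j_0-j}\le e_j\le3^j$, so the descent stops at some $j\ge j_0/2-C$. Hence infinitely many $j$ satisfy both $e_j\ge\eta$ and $a_{3^{j-1}}\le9a_{3^j}$.

For such $j$ take $n=3^j+1$, so that $EV_n\ge\eta(n-1)^\nu$. Testing $x_1$ and $x_2$ against disjoint blocks of $3^{j-1}$ other points gives
\[
EV_n^2\le EV_n+n^2a_{3^{j-1}}^2\le EV_n+81(EV_n)^2 .
\]
By the Paley--Zygmund inequality, $P(V_n\ge EV_n/2)$ stays bounded away from zero. For fixed $u$, so does the probability that some vertex has $Y_i^\alpha<u/n$. For small $u$ this event forces $\Delta_n\ge1$, by \eqref{blow}.
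\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Once $m_n\ge Kp$, the set $J_K(\theta)$ is empty for every $\theta\in\Theta_n$. The set $\Theta_n$ contains $0$ and is invariant under shifts of the intercept, so the infima of $H_n$ and $H_n^*$ over it are at most zero. The proof of Theorem \ref{T1}(b) now applies on $\Theta_n$.
\end{proof}

\subsection{The competition between the true fit and a collapsed fit}
Here we work in the setting of Theorem \ref{T2} or of Theorem \ref{T3}(b). Put $\varepsilon_n=n^{1-1/\alpha}\le1$, and call an event \emph{negligible} if its probability is $o(\varepsilon_n)$. Each of the following properties holds outside a negligible event.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} For a constant $C_0$, we have $n^{-1}\sum_i(w_{0i}^2+w_{0i}^{-1})\le C_0$ and $\max_i\|x_i\|^2\le C_0\log n$.
\item\label{R2} For any given $\beta>0$ and a suitable constant $\omega(\beta)>0$, every unit vector $v$ satisfies $\#\{i:|v'x_i|\le\omega(\beta)\}\le\beta n$.
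\end{enumerate}
Property \ref{R1} is immediate for bounded covariates. For Gaussian covariates it follows from Chebyshev's inequality and the $\chi^2$ tail bound.

For \ref{R2}, the Vapnik--Chervonenkis inequality reduces the claim, with an exponentially small error probability when $p=o(n)$, to
\[
\sup_{\|v\|=1}P(|v'x_1|\le\omega)\to0\qquad\text{as }\omega\downarrow0 .
\]
In Theorem \ref{T2} this follows from compactness of the sphere, since $\mu$ charges no hyperplane. In Theorem \ref{T3}, $v'x_1\sim\mathcal N(v_1,1-v_1^2)$, and these laws have uniformly bounded densities on $[-1/2,1/2]$.

Under \ref{A3}, $\Delta_n=n^{-1}\sum_iw_{0i}\,\psi\big(x_i'(\hth-\theta_0)\big)$, where
\[
\psi(u)=e^{-\alpha u}\{\kappa-E\phi(e^{-u}\xi_1)\}+\kappa/\alpha .
\]
This is a positive multiple of the DPD between $f$ and its rescaling by $e^u$. It is continuous and positive for $u\ne0$, with limits $\kappa/\alpha$ at $+\infty$ and $\infty$ at $-\infty$. By \ref{R1} and \ref{R2}, at least $n/2$ indices have both $w_{0i}\ge1/(4C_0)$ and $|x_i'(\hth-\theta_0)|\ge\omega(1/4)\|\hth-\theta_0\|$. Therefore
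\begin{equation}\label{sep}
\|\hth-\theta_0\|>\eta\quad\Longrightarrow\quad\Delta_n\ge\frac1{8C_0}\inf_{|u|\ge\omega(1/4)\eta}\psi(u)>0 .
\end{equation}
Finally, put $A_n=-H_n^*(\theta_0)=(\kappa/\alpha)\,n^{-1}\sum_iw_{0i}$.

\begin{lemma}\label{L2}
Let $U_n\ge0$ be random variables such that, for every $K$, outside a negligible event
\begin{equation}\label{hyp}
\inf H_n\le-U_n\qquad\text{and}\qquad U(J_K(\theta))\le U_n\ \text{ for all }\theta .
\end{equation}
Then, for all $\tau,\eta\in(0,1)$, outside a negligible event,
\[
U_n<A_n-\tau\ \Longrightarrow\ \|\hth-\theta_0\|\le\eta,\qquad\quad
A_n+\tau<U_n<1/\tau\ \Longrightarrow\ \mathcal C_n(\eta).
\]
\end{lemma}

\begin{proof}
Take $\delta\le\kappa/4$, and apply Lemma \ref{L1} given the design, with $a=1/\alpha$. Constants may depend on $\tau$, so that $U_n\le C$ in both cases of the lemma.

For large $n$ the set $J_K(\theta_0)$ is empty, so $H_n(\theta_0)\le-A_n+C\delta$. Together with \eqref{hyp}, this gives $H_n(\hth)\le-\max(A_n,U_n)+C\delta$. Write $J=J_K(\hth)$ and $S=S(\hth)$. By \eqref{basic} and \eqref{dev},
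\[
H_n(\hth)\ge\kappa S/2-C-(c_1/c)U(J)-\delta(1+S),
\]
so $S\le C$. Using \eqref{dev} once more, and $h_i\ge-cY_i^{-\alpha}$ on $J$, we obtain
\begin{equation}\label{comp}
\frac1n\sum_{i\notin J}h_i^*(\hth)-U(J)\le-\max(A_n,U_n)+C\delta .
\end{equation}

If $J=\emptyset$, the left side of \eqref{comp} equals $\Delta_n-A_n$. Hence $\Delta_n\le C\delta$ and $U_n\le A_n+C\delta$.

If $J\ne\emptyset$, then some $w_i(\hth)$ exceeds $n/(Kp)$. So $\min_i\sigma_i(\hth)<(Kp/n)^{1/\alpha}$ and, by \ref{R1},
\[
\|\hth\|\ge\frac{\log\{n/(Kp)\}}{\alpha\sqrt{C_0\log n}}\to\infty .
\]
Fix $\beta\in(0,1)$. By \ref{R2}, for large $n$ at most $\beta n$ indices have $\beta\le w_i(\hth)\le1/\beta$. At most $S\beta n$ indices have $w_i(\hth)>1/\beta$. Thus all but $C\beta n$ indices have $w_i(\hth)<\beta$, with $C$ free of $\beta$. For small $\beta$ this gives $\mathcal C_n(\eta)$. Moreover, \eqref{basic} and the Cauchy--Schwarz inequality give, for small $\beta$,
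\[
\frac1n\sum_{i\notin J}h_i^*(\hth)\ge-b\beta-c_1\sqrt{C_0C\beta}\ge-\delta .
\]
So \eqref{comp} yields $U_n\ge A_n-C\delta$.

For small $\delta$, therefore, $U_n>A_n+\tau$ forces $J\ne\emptyset$ and hence collapse. Likewise $U_n<A_n-\tau$ forces $J=\emptyset$, and hence $\|\hth-\theta_0\|\le\eta$ by \eqref{sep}.
\end{proof}

Consequently, under \eqref{hyp}, both choices of $P_n$ satisfy
\begin{equation}\label{sand}
P(A_n+\tau<U_n<1/\tau)-o(\varepsilon_n)\le P_n\le P(U_n\ge A_n-\tau)+o(\varepsilon_n).
\end{equation}

\subsection{Proof of Theorem \ref{T2}}\label{pf2}
\noindent\textbf{Step 1: verification of \eqref{hyp}.}
Let $\mathcal F_n$ be the family of sets $I\subset\{1,\ldots,n\}$, including the empty set, whose points lie on a supporting hyperplane of $Q$. Put $U_n=\max_{I\in\mathcal F_n}U(I)$. Almost surely any $p$ of the $x_i$ are linearly independent, so members of $\mathcal F_n$ have fewer than $p$ elements.

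Each $I\in\mathcal F_n$ is isolable. Indeed, let $I'\supset I$ consist of all indices on the hyperplane. Take $v$ with $v'x_i=0$ on $I'$ and $v'x_i>0$ elsewhere, and take $u$ with $u'x_i=0$ on $I$ and $u'x_i=1$ on $I'\setminus I$. Then $v+tu$ isolates $I$ for small $t>0$. So $\inf H_n\le-U_n$ by \eqref{isol}.

If $J_K(\theta)\notin\mathcal F_n$ for some $\theta$, then by \eqref{depth} there is a set $I$ with
\begin{equation}\label{off}
1\le|I|\le p,\qquad I\notin\mathcal F_n,\qquad D(\bar x_I)<Kp,\qquad\max_{i\in I}Y_i^\alpha<Kp/n .
\end{equation}
Take $I=\{1,\ldots,m\}$. If $I\notin\mathcal F_n$, the mean $\bar z_I$ is interior to $Q$, because a supporting hyperplane through it would contain every $z_i$, $i\in I$. Every open halfspace whose boundary passes through $\bar z_I$ then has positive $\mu$-mass. By lower semicontinuity and compactness, these masses are bounded away from zero. So $D(\bar x_I)\to\infty$ almost surely on this event, by the uniform law of large numbers.

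The second and third conditions in \eqref{off} thus hold together with probability $o(1)$. Given the design, the last has probability at most $Cn^{-m/\alpha}$. The expected number of sets satisfying \eqref{off} is therefore $\sum_{m=1}^p o(\varepsilon_n^m)=o(\varepsilon_n)$. This proves \eqref{hyp}.

By Hoeffding's inequality, $A_n$ converges to $A=(\kappa/\alpha)\int\lambda^\alpha d\mu$, with exponentially small deviation probabilities.

\smallskip\noindent\textbf{Step 2: the case $\alpha<1$.}
A singleton $\{i\}$ belongs to $\mathcal F_n$ exactly when $z_i\in\partial Q$. For $t>0$,
\[
nP\{z_1\in\partial Q,\ U(\{1\})>t\}=\varepsilon_n\{g(t)+o(1)\},\qquad g(t)=f_0(c/t)^{1/\alpha}\int_{\partial Q}\lambda\,d\mu .
\]
For each $\beta>0$, the probability that two indices have $U(\{i\})>\beta$ is $O(\varepsilon_n^2)$, which is negligible. Otherwise $U_n$ is within $p\beta$ of the maximum over the members of $\mathcal F_n$ with at most one element. Since $g$ is continuous, $P(U_n>t)=\varepsilon_n\{g(t)+o(1)\}$. Letting $\tau\downarrow0$ in \eqref{sand} gives $P_n/\varepsilon_n\to g(A)$, which is the stated limit.

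\smallskip\noindent\textbf{Step 3: the case $\alpha=1$.}
Put $\ell=f_0\int\lambda\,d\mu$ and $u_j=n\ell Y_{(j)}$, and let $z_{(j)}$ be the covariate of the $j$th smallest response. For fixed $m$, the density of $(u_j,z_{(j)})_{j\le m}$ on $u_1<\cdots<u_m$, with respect to Lebesgue measure and $\mu$, is
\[
\frac{n!}{(n-m)!}\,P\Big(Y_1>\frac{u_m}{n\ell}\Big)^{n-m}\prod_{j=1}^m\frac{\lambda(z_{(j)})}{n\ell}\,f\Big(\frac{\lambda(z_{(j)})u_j}{n\ell}\Big)
\longrightarrow e^{-u_m}\prod_{j=1}^m\frac{\lambda(z_{(j)})}{\int\lambda\,d\mu}.
\]
By Scheff\'e's lemma this vector converges in total variation to $(\Gamma_j,\widetilde z_j)_{j\le m}$.

Labelling observations by rank, we have $U_n/A=\rho_1\max_{I\in\mathcal F_n}\sum_{j\in I}u_j^{-1}$. Discarding the ranks above $m$ changes this by at most $\rho_1p/u_m$, and changes $W$ by at most $\rho_1p/\Gamma_m$. Hence $U_n/A\to W$ in distribution.

The supremum defining $W$ is attained, because the admissible sets have bounded size, their subsets are admissible, and $\Gamma_j\to\infty$. So $W$ is one of countably many finite sums, each of which equals $1$ with probability zero. Thus $P(W=1)=0$, and \eqref{sand} completes the proof.\qed

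\subsection{Proof of Theorem \ref{T3}}\label{pf3}
Part (a) follows from Theorem \ref{T1}(a) and \eqref{sep}. The latter uses only \ref{R2} and the moment bound in \ref{R1}, which hold with probability tending to one when $d=o(n)$.

Let $\alpha=1$. Take $k=\lfloor\gamma/2\rfloor$ in case (b), and any fixed $k$ in case (c). Put
\[
U_n=\frac cn\sum_{j\le k}Y_{(j)}^{-1},\qquad\bar w=\frac1n\sum_iw_{0i}.
\]
Along designs satisfying the moment bound in \ref{R1}, $\bar w$ lies between positive constants and $\max_iw_{0i}/n\to0$. So $\sum_iP(nf_0\bar wY_i\le t\mid\text{design})\to t$, with uniformly small terms. The Poisson limit theorem gives
\begin{equation}\label{lim}
U_n/A_n\longrightarrow\rho_1\sum_{j\le k}\Gamma_j^{-1}\quad\text{in distribution}.
\end{equation}

The covariates of the smallest responses are not a simple random sample, and we allow for this as follows. Let $B_I$, $|I|=m$, be events that depend only on the design and have a common probability. Since $P(Y_i<y/n\mid\text{design})\le bw_{0i}y/n$ and $Ew_{0i}^2\le C$, a union bound and the Cauchy--Schwarz inequality give
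\begin{equation}\label{transfer}
P\Big(\text{for some }I,\ B_I\text{ occurs and }\max_{i\in I}Y_i<y/n\Big)\le Cy^mP(B_{\{1,\ldots,m\}})^{1/2}.
\end{equation}

\smallskip\noindent\textbf{Step 1: the $k$ smallest responses can be isolated.}
Let $k\ge1$. The Gram matrix of $z_1,\ldots,z_k$ is $d\{I_k+o_P(1)\}$. The vector $v$ in their span with $v'z_1=\cdots=v'z_k=1$ therefore has $\|v\|^2=\{k+o_P(1)\}/d$. It is independent of the other $z_i$, so with probability tending to one
\[
\max_{i>k}v'z_i\le\|v\|\sqrt{2\log n}<1 .
\]
On this event $\{1,\ldots,k\}$ is isolable. Apply \eqref{transfer} with $m=k$, with $B_I$ the event that $I$ is not isolable, and with $y$ a large constant. Since $nY_{(k)}=O_P(1)$, we get $\inf H_n\le-U_n$ with probability tending to one. This is trivial for $k=0$.

In case (c), $k$ is arbitrary and $\sum_j\Gamma_j^{-1}=\infty$ almost surely, so $H_n(\hth)\to-\infty$. By \eqref{basic}, $S(\hth)\to\infty$ and $\Delta_n\to\infty$.

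\smallskip\noindent\textbf{Step 2: in case (b), no $k+1$ observations are exceptional together.}
We compare halfspace probabilities with $1/n$, as in \citet{DFM}. Choose $\gamma/(2k+2)<\beta<\beta'<1$, and let $I=\{1,\ldots,k+1\}$. Since $(k+1)\|\bar z_I\|^2\sim\chi_d^2$, Chernoff's bound gives $\|\bar z_I\|^2\le2\beta\log n$ except with probability $O(n^{-a})$, for some $a>0$. On this event, for large $n$, every halfspace containing $\bar z_I$ has Gaussian mass at least $t=n^{-\beta'}$.

By the $\epsilon$-net theorem \citep{BEHW}, an IID sample of size $m\ge\max(p,8/t)$ misses some halfspace of mass at least $t$ with probability at most $2(2em/p)^p2^{-tm/2}$. Apply this to $\lceil Kp\rceil$ disjoint blocks of size $m=\lfloor n/\lceil Kp\rceil\rfloor$. Since $p=O(\log n)$, every block meets every such halfspace, except with a probability smaller than any power of $1/n$. Hence
\[
P\{D(\bar x_I)<Kp\}=O(n^{-a}).
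\]
Now use \eqref{depth} and \eqref{transfer}, for sets of size $k+1$ and with $y=Kp$. With probability tending to one, $|J_K(\theta)|\le k$ for all $\theta$, and so $U(J_K(\theta))\le U_n$.

Thus \eqref{hyp} holds. The limit in \eqref{lim} has no atom at $1$, and $A_n$ lies between positive constants with probability tending to one. Part (b) follows from \eqref{sand}.\qed

\end{document}
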